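# A Short Proof for Oracle-Efficient Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit combinatorial semi-bandits in which calls to the optimization oracle are expensive. With $d$ base arms, actions of size at most $m$, and horizon $T$, the main theorem of Kim, Vojnović and Oh (2025) gives regret $O(\sqrt{mdT\log T}\,\log\log(Tm/d))$ with $O(d\log\log(Tm/d))$ oracle queries. We prove this theorem, for the same algorithm and with explicit constants, by bounding a single sum that controls both the queries and the regret. The only result we import is Hoeffding's inequality. We also show that a variant of the algorithm has the minimax regret $O(\sqrt{mdT})$ with the same order of queries. Its analysis needs only the fourth moment of a sample mean.

## 1 Introduction

In a combinatorial semi-bandit, a learner repeatedly chooses a feasible set of base arms, sees the random outcome of each chosen arm, and earns their sum. The feasible sets may be paths in a network, assignments of advertisements to slots, or slates of recommended items.

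The standard approach maximizes an upper confidence bound (UCB) over the feasible sets in each round (Chen et al., 2013; Kveton et al., 2015). This maximization can be costly. Kim et al. (2025) showed that it is rarely needed: their algorithm `AROQ-CMAB` has near-optimal regret with a number of oracle calls that is doubly logarithmic in the horizon.

In this work, we give a shorter proof of that result, which is their Theorem 1. We do not treat their scheduled, covariance-adaptive or general-reward algorithms. There are two contributions, and Table 1 lists the bounds.

- **A short proof for adaptive rare oracle queries:** We charge each pull of a base arm the reciprocal of the length of its epoch. The total charge is at most $d(\lceil\log_2\log_2(Tm/d)\rceil+2)$ on every run, and both guarantees for `AROQ-CMAB` follow from this bound.

- **Minimax-optimal regret with rare oracle queries:** A variant, `CROQ-CMAB`, refreshes the weight of an arm only at fixed sample counts. It removes both logarithmic factors from the regret, and its proof uses no exponential tail bound.

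**Table 1: Gap-free guarantees for linear rewards.** Terms independent of $T$ are omitted from the cited bounds.

| Algorithm | Regret | Adaptivity and query complexity |
|---|---|---|
| `CUCB` (Kveton et al., 2015) | $O(\sqrt{mdT\log T})$ | $\Theta(T)$ |
| `CMOSS` (Ye et al., 2025), cardinality constraint with $2\le m\le d/2$ | $O(\sqrt{mdT}\,\log m)$ | $\Theta(T)$ |
| `AROQ-CMAB` (Kim et al., 2025; **short proof here**) | $O(\sqrt{mdT\log T}\,\log\log\frac{Tm}{d})$ | $O(d\log\log\frac{Tm}{d})$ |
| `CROQ-CMAB` (**this work**) | $O(\sqrt{mdT})$ | $O(d\log\log\frac{Tm}{d})$ |

**Related Work.** Schedules with doubly logarithmically many updates come from bandits with switching costs and batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). Dong et al. (2020) gave a per-arm version for multinomial logit bandits, and Kim et al. (2025) adapted its update rule and analysis to semi-bandits. These last two papers are the closest to ours. We take two observations from them: epoch lengths grow by repeated square roots, and the total number of pulls limits the number of long epochs.

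The optimism inequality and the union bound over sample counts are standard in UCB analyses (Auer et al., 2002; Kveton et al., 2015). Paying for underestimates in expectation, with a bonus tuned to the average number of pulls per arm, is the idea behind MOSS (Audibert and Bubeck, 2009). It was carried over to moment assumptions by Wei and Srivastava (2020) and to cardinality-constrained semi-bandits by Ye et al. (2025).

In a different direction, Nguyen and Dam (2026) count independence queries in matroid semi-bandits and study instance-dependent regret. We consider arbitrary action sets and gap-free regret.

## 2 Problem Formulation

Let $\mathcal A\subseteq\{0,1\}^d$ be any action set with $m=\max_{a\in\mathcal A}\|a\|_0\ge1$. We identify an action with its set of base arms. The outcome vectors $y_1,y_2,\ldots\in[0,1]^d$ are i.i.d. with unknown mean $\mu$, and the coordinates of each vector may be dependent. In round $t\in[T]$, the learner chooses $a_t\in\mathcal A$ based on the past, earns $\langle a_t,y_t\rangle$, and sees $y_{t,i}$ for $i\in a_t$.

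**Regret.** Fix a maximizer $a^*$ of $\langle a,\mu\rangle$ over $\mathcal A$, and write $\Delta(a)=\langle a^*-a,\mu\rangle$. The regret is $\mathcal R(T)=\mathbb E\sum_{t=1}^T\Delta(a_t)$.

**Combinatorial Optimization.** Given nonnegative weights $u$, the oracle returns a maximizer of $\langle a,u\rangle$ over $\mathcal A$.

**Oracle Efficiency.** The *query complexity* counts oracle calls. The *adaptivity complexity* counts sequential stages of calls when independent calls may run in parallel. The second never exceeds the first, so it suffices to count queries.

**Additional Notation.** A *pull* is a pair $(t,i)$ with $i\in a_t$. Put $N=mT/d$. Then there are at most $dN$ pulls, and $d\sqrt N=\sqrt{mdT}$.

If $N<4$, both problems are trivial: one query per round amounts to fewer than $4d$ queries, and every algorithm has regret at most $mT\le2\sqrt{mdT}$. We therefore assume $N\ge4$ and set
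$$K=\lceil\log_2\log_2N\rceil .$$
Logarithms without a base are natural.

## 3 Adaptive Rare Oracle Queries and Regret Analysis

We first recall `AROQ-CMAB`. Let $n_{t,i}$ be the number of observations of arm $i$ before round $t$, and let $\hat\mu_{t,i}$ be their mean. For an unobserved arm, set $n_{t,i}=\hat\mu_{t,i}=1$ (see Remark 1). The bonus is
$$b_{t,i}=\sqrt{C\log t\,/\,n_{t,i}} .$$

The pulls of each arm are divided into epochs. Kim et al. (2025) end an epoch once its number of pulls reaches $1+\sqrt{Nx}$, where $x$ is the number of pulls in that arm's preceding epoch, initially $0$. Counts increase one at a time, so a completed $k$-th epoch has the same deterministic length $\ell_k$ for every arm:
$$\ell_1=1,\qquad \ell_{k+1}=\big\lceil1+\sqrt{N\ell_k}\,\big\rceil .$$
Since $N\ell_k\ge4$, these lengths satisfy
$$\sqrt{N\ell_k}\ \le\ \ell_{k+1}\ \le\ 2\sqrt{N\ell_k}. \tag{1}$$

> **Algorithm 1: `AROQ-CMAB` (Kim et al., 2025)**
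>
> Every arm starts in epoch 1. For $t=1,\dots,T$:
>
> 1. If $t=1$ or an epoch was completed in round $t-1$, obtain $a_t$ from the oracle with weights $\hat\mu_t+b_t$. Otherwise keep $a_t=a_{t-1}$.
> 2. Play $a_t$. An arm that now has $\ell_k$ pulls in its current epoch $k$ completes that epoch and moves to epoch $k+1$.

The idea of the proof is that a pull in epoch $k$ makes a fraction $1/\ell_k$ of the progress toward a query. By (1), its bonus is at most $2\sqrt{CN\log T}$ times this same fraction. The sum of these fractions therefore bounds both costs.

**Theorem 1.** *Let $C\ge3/2$. On every run, the adaptivity and query complexities of Algorithm 1 are at most $1+d(K+2)=O(d\log\log(Tm/d))$. Its regret satisfies*
$$\mathcal R(T)\le\Big(4(K+2)\sqrt{C\log T}+12\Big)\sqrt{mdT}=O\Big(\sqrt{mdT\log T}\,\log\log(Tm/d)\Big).$$

*Proof.* See Appendix A.2. ∎

**Comparison to Previous Work.** Kim et al. (2025, Appendix A.2) count epochs with a growth lemma and a pigeonhole argument that treats unfinished epochs separately. They then split the regret along a sequence of good events, introduce frozen statistics and a surrogate index, and regroup the sum by arm and epoch.

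In our proof, the growth estimate is one line, and an unfinished epoch is simply a fraction of a finished one. Optimism is applied only in rounds with a query, where the actual index is maximized. The frozen statistics, the surrogate index, the split and the regrouping are all unnecessary.

This also settles a gap in the earlier argument. Its good event at time $t$ requires the confidence intervals to hold in all rounds up to $t$, and is assigned failure probability $O(d/t^2)$. That failure probability is nondecreasing in $t$, so the estimate does not hold as stated. We instead charge a failed interval only for the rounds until the next query.

**$\alpha$-Approximation Oracle.** Suppose the oracle attains only a fraction $\alpha\in(0,1]$ of the maximum. Both theorems of this paper then hold, with the same constants, for the regret against $\alpha\langle a^*,\mu\rangle$ (Appendix A.3).

**Remark 1.** Kim et al. (2025) do not specify the index of an unobserved arm. One may also take it to be $+\infty$. The algorithm then observes every playable arm within its first $d$ rounds, querying after each round that reveals a new arm. Our proof applies unchanged to the remaining rounds. The query bound is the same, and the regret bound gains an additive $md$, a term that also appears in their proof.

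## 4 Extension to Minimax-Optimal Regret

In this section, we remove both logarithmic factors by changing the schedule and the bonus. Let $L=\lceil\log_2N\rceil$ and $H=2^L$, so that $N\le H<2N$. Let $J$ consist of $L$ and its iterates under $j\mapsto\lfloor7j/8\rfloor$, down to $0$. Define the checkpoints and the bonus by
$$G=\{2^{-j}H:j\in J\}\cup\{2H,3H,\dots\},\qquad \beta(n)=\frac{\max\{1,H/n\}^{3/4}}{\sqrt H}.$$
The first checkpoint is $1$, and consecutive checkpoints differ by at most $H$.

> **Algorithm 2: Checkpointed Rare Oracle Queries (`CROQ-CMAB`)**
>
> Store $\hat\mu_i=b_i=1/2$ for every arm. For $t=1,\dots,T$:
>
> 1. If $t=1$ or an arm was refreshed in round $t-1$, obtain $a_t$ from the oracle with weights $\hat\mu+b$. Otherwise keep $a_t=a_{t-1}$.
> 2. Play $a_t$. Refresh each $i\in a_t$ whose number $n$ of observations now lies in $G$: set $\hat\mu_i$ to their mean and $b_i$ to $\beta(n)$.

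The exponents are chosen so that $2/3<3/4<7/8<1$. The first inequality makes the estimation errors summable over the checkpoints below $H$, and the second does the same for the bonuses. The third keeps the number of these checkpoints doubly logarithmic.

**Theorem 2.** *On every run, the adaptivity and query complexities of Algorithm 2 are at most $1+d(6K+2)=O(d\log\log(Tm/d))$. Its regret satisfies*
$$\mathcal R(T)\le80\sqrt{mdT}.$$

*Proof.* See Appendix A.4. ∎

**Comparison to Previous Work.** When $d/m\ge2$ is an integer, every algorithm has worst-case regret $\Omega(\min\{\sqrt{mdT},mT\})$ (Kveton et al., 2015, Proposition 2). The regret in Theorem 2 is thus optimal up to a constant. Kveton et al. anticipated that a modified confidence radius would attain this rate.

Mirror descent also attains it (Audibert et al., 2014), by solving a convex program over the convex hull of $\mathcal A$ in each round. For two arms, Perchet et al. (2016) obtain regret $O(\sqrt T)$ with $O(\log\log T)$ batches. We know of no earlier $O(\sqrt{mdT})$ bound for arbitrary action sets with $O(d\log\log(Tm/d))$ queries.

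## 5 Conclusion

We proved the query and regret bounds of `AROQ-CMAB` from one fractional count of its epochs. We also showed that refreshing each weight only at fixed sample counts gives an elementary route to the minimax regret, with the same order of oracle complexity.

## A Appendix

### A.1 Sample Means and Optimism

List the observations of arm $i$ in order, and continue the list with $y_{T+1,i},y_{T+2,i},\dots$. Whether $y_{t,i}$ enters the list is decided before $y_t$ is drawn. Hence each entry, given the earlier ones, has the law of $y_{1,i}$, and the list is i.i.d. We write $\bar y_{i,n}$ for the mean of its first $n$ entries.

**Lemma 1 (Optimism).** *Let $b,z\in[0,\infty)^d$ satisfy $|\hat\mu_i-\mu_i|\le b_i+z_i$ for all $i$. If $a$ maximizes $\langle\,\cdot\,,\hat\mu+b\rangle$ over $\mathcal A$, then*
$$\Delta(a)\le2\sum_{i\in a}b_i+\sum_{i\in a\cup a^*}z_i .$$

*Proof.* Put $u=\hat\mu+b$. Since $\langle a-a^*,u\rangle\ge0$, we have $\Delta(a)\le\langle a-a^*,u-\mu\rangle$. Use $u_i-\mu_i\le2b_i+z_i$ for $i\in a\setminus a^*$, and $\mu_i-u_i\le z_i$ for $i\in a^*\setminus a$. ∎

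### A.2 Proof of Theorem 1

Let $\lambda_{t,i}=\ell_k$ if arm $i$ is in epoch $k$ at the start of round $t$. Define the total charge
$$P=\sum_{t=1}^T\sum_{i\in a_t}\frac1{\lambda_{t,i}} .$$
An epoch contributes at most $1$ to $P$, and exactly $1$ if it is completed.

By (1), $N/\ell_{k+1}\le\sqrt{N/\ell_k}$. Starting from $N/\ell_1=N$, this gives $N/\ell_k\le N^{2^{-K}}\le2$ for all $k>K$. So the first $K$ epochs of the $d$ arms contribute at most $dK$ in total, and every other pull contributes at most $2/N$. There are at most $dN$ pulls, so
$$P\le d(K+2). \tag{2}$$

**Regret Bound.** Let $\mathcal Q$ be the set of rounds with a query. For $t\in\mathcal Q$, let $B_t$ be the number of rounds for which the answer to that query is played.

We always have $\lambda_{t,i}\le2\sqrt{Nn_{t,i}}$. This is trivial in epoch $1$, and in epoch $k+1$ it follows from (1) because $n_{t,i}\ge\ell_k$. Consequently,
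$$b_{t,i}\le\frac{2\sqrt{CN\log T}}{\lambda_{t,i}}\qquad\text{and}\qquad B_t\le2\sqrt{Nt}. \tag{3}$$
For the second inequality, the weights are positive, so $a_t$ contains some arm $i$. That arm forces a new query after at most $\lambda_{t,i}$ rounds, and $n_{t,i}\le t$.

Let $z_{t,i}=\mathbf 1\{|\hat\mu_{t,i}-\mu_i|>b_{t,i}\}$. Since $|\hat\mu_{t,i}-\mu_i|\le1$, Lemma 1 applies with $z=z_t$ at every $t\in\mathcal Q$. Together with (3), it gives
$$\sum_{t=1}^T\Delta(a_t)=\sum_{t\in\mathcal Q}B_t\Delta(a_t)\le4\sqrt{CN\log T}\,\sum_{t\in\mathcal Q}\sum_{i\in a_t}\frac{B_t}{\lambda_{t,i}}+2\sqrt N\sum_{t=1}^T\sum_{i=1}^d\sqrt t\,z_{t,i}. \tag{4}$$
The first double sum equals $P$, because neither the action nor any arm's epoch changes between queries.

Hoeffding's inequality (1963) for i.i.d. variables in $[0,1]$ states that $\mathbb P(|\bar y_{i,n}-\mu_i|>x)\le2e^{-2nx^2}$ for $x\ge0$. For $t\ge2$, an unobserved arm has $b_{t,i}>1$ and hence $z_{t,i}=0$. A union bound over the possible sample counts $1\le n<t$ therefore gives
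$$\mathbb E z_{t,i}\le t\cdot2t^{-2C}\le2t^{-2},$$
which also holds trivially for $t=1$. Take expectations in (4), and use (2) and $\sum_{t\ge1}t^{-3/2}\le3$:
$$\mathcal R(T)\le\Big(4(K+2)\sqrt{C\log T}+12\Big)\,d\sqrt N .$$

**Oracle Complexity Bounds.** Each query after the first follows a newly completed epoch, so $|\mathcal Q|\le1+P\le1+d(K+2)$. ∎

### A.3 $\alpha$-Approximation Oracle

An approximate answer $a$ satisfies $\langle a-\alpha a^*,u\rangle\ge0$, so
$$\langle\alpha a^*-a,\mu\rangle\le\langle a-\alpha a^*,u-\mu\rangle .$$
The coefficient $a_i-\alpha a_i^*$ lies in $[0,1]$ for $i\in a$, lies in $[-1,0]$ for $i\in a^*\setminus a$, and vanishes otherwise. Thus Lemma 1 holds with $\langle\alpha a^*-a,\mu\rangle$ in place of $\Delta(a)$. Positive weights still force a nonempty answer. The proofs use no other property of the oracle.

### A.4 Proof of Theorem 2

Define
$$z_i(n)=\frac{(\bar y_{i,n}-\mu_i)^4}{\beta(n)^3},\qquad Z_i=\sum_{n\in G}z_i(n).$$
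Every refresh triggers a query, so $a_t$ is optimal for the stored weights in every round. Also, $|x|\le\beta+x^4/\beta^3$ for all real $x$ and $\beta>0$. Lemma 1 therefore applies in every round with $z_i=z_i(n)$, where $n$ is the last checkpoint reached by arm $i$. For an unobserved arm we take $z_i=0$.

An arm of $a^*$ contributes at most $Z_i$ per round to the last sum in Lemma 1. Each value $z_i(n)$ is in force for at most $H$ pulls of arm $i$. Writing $W$ for the sum of the stored bonuses over all pulls, we obtain
$$\sum_{t=1}^T\Delta(a_t)\le2W+T\sum_{i\in a^*}Z_i+H\sum_{i=1}^dZ_i. \tag{5}$$
Below we use $\sum_{j\ge1}2^{-j/q}\le q/\log2<3q/2$ for $q>0$.

**Bonuses.** Consider a checkpoint $2^{-j}H$ with $j\ge1$. Its bonus is $2^{3j/4}/\sqrt H$, and the next checkpoint is at most $2\cdot2^{-7j/8}H$. So it contributes at most $2\cdot2^{-j/8}\sqrt H$ to $W$ per arm. The first pull of an arm has bonus $1/2$. Each of the remaining pulls, at most $dH$ in number, has bonus $1/\sqrt H$. Hence
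$$W\le2d\sqrt H\sum_{j\ge1}2^{-j/8}+\frac d2+d\sqrt H\le26\,d\sqrt H .$$

**Estimation Errors.** The second and fourth central moments of a variable in $[0,1]$ are at most $1/4$. Expanding the fourth power gives
$$\mathbb E(\bar y_{i,n}-\mu_i)^4\le\frac{n/4+3n(n-1)/16}{n^4}\le\frac1{4n^2}.$$
Thus $\mathbb Ez_i(2^{-j}H)\le2^{-j/4}/(4\sqrt H)$ for $j\in J$, and $\mathbb Ez_i(kH)\le k^{-2}/(4\sqrt H)$ for $k\ge2$. Summing over the checkpoints,
$$\mathbb EZ_i\le\frac1{4\sqrt H}\Big(\sum_{j\ge0}2^{-j/4}+\sum_{k\ge2}k^{-2}\Big)\le\frac{7+1}{4\sqrt H}=\frac2{\sqrt H}.$$
Substituting into (5), and using $mT\le dH$ and $H<2N$, we get
$$\mathcal R(T)\le52\,d\sqrt H+\frac{2(mT+dH)}{\sqrt H}\le56\,d\sqrt H\le80\sqrt{mdT}.$$

**Oracle Complexity Bounds.** Since $L\le2^K$ and $(7/8)^6<1/2$, the iteration defining $J$ reaches $0$ within $6K$ steps. The checkpoints up to $H$ therefore cause at most $d(6K+1)$ refreshes. Each later refresh takes $H$ further pulls of its arm, so there are at most $mT/H\le d$ of them. With the initial query, the total is at most $1+d(6K+2)$. ∎
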